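# A Short Proof of the Optimal Reinsurance Theorem for Distortion Risk Measures Under the Expected Value Premium Principle

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the theorem of Zheng, Cui and Yang on minimizing an insurer's distortion risk measure, when reinsurance is priced by the expected value principle and the retained loss is increasing and left-continuous. For any integrable loss and any left-continuous distortion, one pointwise inequality and one construction give the infimum, all minimizers and an existence criterion. The layered solution of Zheng, Cui and Yang is then read off in their setting, where the distortion is piecewise convex or concave and a certain list of local maxima is finite. A degenerate case in which their non-existence assertion fails as printed is corrected, as are two formulas.

**Keywords** Distortion risk measure, expected value premium principle, least decreasing majorant, optimal reinsurance, TVaR, VaR.

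## 1 Introduction

An insurer facing a loss $X\ge 0$ with $0<E[X]<\infty$ may pass an amount $f(X)$ to a reinsurer and keep $I_f(X)=X-f(X)$. Under the expected value principle with loading $\beta>0$, its total payment is
$$T_f(X)=I_f(X)+(1+\beta)E[f(X)].$$

Let $g:[0,1]\to[0,1]$ be increasing with $g(0)=0$ and $g(1)=1$. (Monotonicity is meant in the weak sense.) The distortion risk measure of $Y\ge0$ is
$$\rho_g[Y]=\int_0^\infty g(P(Y>t))\,dt. \tag{1}$$
For $0<\alpha<1$, the choices $g(p)=\mathbf 1_{\{p>\alpha\}}$ and $g(p)=\min\{p/\alpha,1\}$ give $\mathrm{VaR}_\alpha$ and $\mathrm{TVaR}_\alpha$. We study
$$\min_{f\in\mathcal L}\rho_g[T_f(X)],\qquad \mathcal L=\{f: 0\le f(x)\le x,\ I_f\text{ is increasing and left-continuous}\}. \tag{2}$$

If $f$ must also be increasing, the problem was solved in [1], and [2–4] simplified it by optimizing the slope of $f$ point by point. That method does not apply directly to $\mathcal L$, where $I_f$ may jump. In $\mathcal L$, [5] treated VaR and TVaR, and [6] studied a ruin criterion through the distribution function of the retained loss. Zheng, Cui and Yang [7, Theorem 2.8] solved (2) for piecewise convex or concave $g$, and we know of no other proof of their theorem. They bound dyadic approximations of a Stieltjes integral by a linear program. For non-existence, they extend this bound and apply it to two auxiliary functions.

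We optimize the *inverse* of $I_f$ point by point. The inverse lies above the identity, so the problem is governed by a least decreasing majorant, and no discretization or separate estimate for non-existence is needed.

The ingredients have precedents. The representation (4) below is an intermediate line in [7, Proposition 2.1]. The use of a monotone envelope to maximize an integral under a dominance constraint is known in analysis [8] and in the theory of stochastic orders [9]. Our nearly optimal treaties come from a deterministic version of Maingueneau's penalization method in optimal stopping [10, 11]. No result of these papers is assumed.

Section 2 states the results and compares them with [7]. Section 3 proves the two theorems, and Section 4 concludes. The appendix justifies one remark and is not used in the proofs.

## 2 The Main Results

Throughout, $g$ is left-continuous, as in [7].

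### 2.1 Preparatory Work

Put $S(t)=P(X>t)$ and
$$B(t)=(1+\beta)S(t)-g(S(t)),\qquad H(t)=\sup_{x\in[t,\infty]}B(x), \tag{3}$$
with $S(\infty)=B(\infty)=H(\infty)=0$. As a difference of monotone right-continuous functions, $B$ is right-continuous with left limits. Hence $H(t)=\sup_{x>t}B(x)$, and $H$ is decreasing and right-continuous. It is integrable because $0\le H\le(1+\beta)S$.

For $f\in\mathcal L$, let $u_f(t)=\inf\{x\ge0:I_f(x)>t\}$, where $\inf\emptyset=\infty$.

**Proposition 2.1** *For $f\in\mathcal L$, we have $u_f(t)\ge t$ and*
$$\rho_g[T_f(X)]=(1+\beta)E[X]-\int_0^\infty B(u_f(t))\,dt. \tag{4}$$

*Proof* The inequality follows from $I_f(x)\le x$. Since $I_f$ is increasing and left-continuous, $I_f(x)>t$ is equivalent to $x>u_f(t)$. Thus
$$E[I_f(X)]=\int_0^\infty S(u_f(t))\,dt<\infty,\qquad \rho_g[I_f(X)]=\int_0^\infty g(S(u_f(t)))\,dt.$$
By (1), adding a constant $c\ge0$ to $Y$ adds $c$ to $\rho_g[Y]$. Taking $c=(1+\beta)(E[X]-E[I_f(X)])$ gives (4). ∎

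This is all that the general solution, Theorem 2.4, requires. The rest of this subsection sets up the notation of [7].

**Assumption A** The function $g$ is left-continuous, and $(0,1]$ is a finite union of intervals $(\alpha_j,\alpha_{j+1}]$ on each of which $g$ is convex or concave.

Let $C(0)=B(0)$ and $C(x)=\max\{B(x),B(x-)\}$ for $x>0$. Then $C$ is upper semicontinuous, $C=B$ outside a countable set, and $C(x)\le H(t)$ for $x>t$. Call $x$ a *peak*, of *height* $C(x)$, if $x=0$ or if $C$ has a local maximum, not necessarily strict, at $x$.

**Lemma 2.2** *For each $t\ge0$, the value $H(t)$ is $B(t)$, or $0$, or the height of a peak in $(t,\infty)$.*

*Proof* Take $x_n\to p$ in $[t,\infty]$ with $B(x_n)\to H(t)$. If $p=t$, then $H(t)=B(t)$. If $p=\infty$, then $H(t)=0$ because $B\le(1+\beta)S$. Otherwise $C(p)\ge H(t)$, while $C\le H(t)$ on $(t,\infty)$, so $p$ is a peak of height $H(t)$. ∎

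Following [7], let $M_1$ be the greatest height of a peak, and define successively
$$\begin{gathered} r_i=\sup\{x:C(x)=M_i\},\qquad m_i=\inf\{t\in[0,r_i]:C=M_i\text{ on }[t,r_i]\},\\ M_{i+1}=\text{the greatest height of a peak in }(r_i,\infty).\end{gathered} \tag{5}$$
The process stops when no peak of positive height is left. The statement in [7] presupposes that these greatest heights exist and that the process yields finitely many positive values $M_1,\dots,M_s$. We then say that *the list (5) is finite*. Put $m_0=0$, $m_{s+1}=\infty$, $M_{s+1}=0$ and
$$m_i^*=\inf\{t\ge m_i:B(t)\le M_{i+1}\},\qquad 0\le i\le s. \tag{6}$$
Since $0$ is a peak, $B(0)\le M_1$ and $m_0^*=0$.

**Lemma 2.3** *For $1\le i\le s$:*

1) *$r_i$ is a peak of height $M_i$, and $C<M_i$ on $(r_i,\infty)$;*
2) *$B=M_i$ on $[m_i,r_i)$, $B(m_i)\le M_i$, and $m_i\le m_i^*\le m_{i+1}$.*

*Proof* 1) Let $p$ be a peak realizing $M_i$ in (5). No later peak is higher, so Lemma 2.2 gives $C\le M_i$ on $[p,\infty)$. The set $\{x\ge p:C(x)=M_i\}$ is therefore closed. It is bounded because $C(x)\le(1+\beta)S(x-)\to0$. Its largest element is $r_i$, and the claims follow.

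2) We have $B=M_i$ on $(m_i,r_i)$ outside a countable set, hence on $[m_i,r_i)$ by right-continuity. Together with $B(r_i)\le M_i$, this gives $B(m_i)\le M_i$. Since $C(r_i)=M_i>M_{i+1}$, we have $m_{i+1}\ge r_i\ge m_i$. Finally, $B(m_{i+1})\le M_{i+1}$ gives $m_i^*\le m_{i+1}$. ∎

### 2.2 The Solution of Problem (2)

**Theorem 2.4** *Let $g$ be left-continuous.*

1) *The infimum in (2) is*
$$V=(1+\beta)E[X]-\int_0^\infty H(t)\,dt. \tag{7}$$
2) *A function $f\in\mathcal L$ is optimal if and only if $B(u_f(t))=H(t)$ for almost every $t$.*
3) *A solution exists if and only if $B$ attains its supremum on $[t,\infty]$ for every $t\ge0$. One optimal retained loss function is then*
$$I(x)=\sup\{a\in[0,x):B(a)=H(a)\},\qquad \sup\emptyset=0. \tag{8}$$

When the list (5) is finite, define $f^*\in\mathcal L$ by
$$I_{f^*}(x)=\sum_{i=1}^s\min\{x,m_i^*\}\mathbf 1_{(m_i,m_{i+1}]}(x). \tag{9}$$
The next result is Theorem 2.8 of [7], with the corrections explained in Remark 2.6.

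**Theorem 2.5** *Let $g$ satisfy Assumption A, and let the list (5) be finite. Then*
$$\inf_{f\in\mathcal L}\rho_g[T_f(X)]=(1+\beta)E[X]-\sum_{i=1}^s\left\{M_i(m_i-m_{i-1}^*)+\int_{m_i}^{m_i^*}B(t)\,dt\right\}. \tag{10}$$
*If $B(m_i)=M_i$ for all $1\le i\le s$, then $f^*$ is optimal and*
$$\rho_g[T_{f^*}(X)]=\sum_{i=1}^{s+1}\int_{m_{i-1}^*}^{m_i}\big[(1+\beta)(S(t)-S(m_i))+g(S(m_i))\big]dt+\sum_{i=1}^s\int_{m_i}^{m_i^*}g(S(t))\,dt. \tag{11}$$
*Otherwise, (2) has no solution.*

**Remark 2.6** 1) In [7], the number $\overline B_X(m_i)=C(m_i)$ stands in place of $M_i$, and the sum in (10) is written as $\int\overline B_X\,d\nu_{f^*}$. It is asserted there that $C(m_i)=M_i$. Whenever this holds, the two formulations agree.

It can fail when a flat stretch of $B$ begins with a downward jump. Let $g(p)=p$ and let $X$ be uniform on $\{1,2\}$. Then $m_2=1$ and $B(1)=M_2=\beta/2<\beta=C(1)$, so the printed statement denies that a solution exists. Yet $\rho_g[T_f(X)]=E[X]+\beta E[f(X)]$ is minimized by $f=0$. The criterion must therefore be stated with $M_i$.

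The other assertions lose nothing by this change. We always have $B(m_i)\le M_i\le C(m_i)$, so the printed condition for optimality implies ours and gives the same $f^*$. Section 3 also proves (10) with $C(m_i)$ in place of $M_i$.

2) The term $i=s+1$ in (11) is the premium $(1+\beta)E[(X-m_s^*)_+]$. It is missing from [7, (16)]. Also, [7, (13)] counts $(x-m_s^*)_+$ twice, so we have defined $f^*$ by [7, (14)].

**Remark 2.7** In [7], finiteness of the list is inferred from Assumption A. This is correct if $S$ has finitely many flat stretches, but not in general: for $g(p)=p$ and Poisson $X$, every step of $B$ supplies a new height. Theorem 2.4 covers such losses too. Moreover, under Assumption A, the function (8) has the shape (9) with finitely many layers for every $X$. The appendix proves both positive claims.

**Example 2.8** (VaR) Let $v=\mathrm{VaR}_\alpha(X)$. Then $B=(1+\beta)S-\mathbf 1_{[0,v)}$ decreases on $[0,v)$ and on $[v,\infty]$. Put
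$$d=\inf\{t\ge0:S(t)\le S(v)+1/(1+\beta)\}\le v.$$
We have $H=B(v)$ on $[d,v)$ and $H=B$ elsewhere. For $f(x)=(x-d)_+\mathbf 1_{\{x\le v\}}$, the inverse $u_f$ equals $v$ on $[d,v)$ and is the identity elsewhere. This truncated stop-loss treaty is thus optimal by Theorem 2.4.

**Example 2.9** (TVaR) For concave $g$, and so for TVaR, the function $(1+\beta)p-g(p)$ is convex and vanishes at $0$. Hence $H=\max\{B,0\}$. By Theorem 2.4, $f(x)=(x-d)_+$ is optimal, where $d=\inf\{t\ge0:B(t)\le0\}$.

## 3 Proofs

**Proof of Theorem 2.4** By Proposition 2.1, every $f\in\mathcal L$ satisfies
$$\rho_g[T_f(X)]=V+\int_0^\infty\big[H(t)-B(u_f(t))\big]\,dt, \tag{12}$$
and the integrand is non-negative because $u_f(t)\ge t$.

To make the integral small, fix $0<\theta\le1$ and let
$$A=\{x\in[0,\infty]:B(x)\ge\theta H(x)\},\qquad I_f(x)=\sup\big(A\cap[0,x)\big),$$
with $\sup\emptyset=0$. This defines an $f\in\mathcal L$. The set $A$ contains $\infty$ and, by right-continuity, is closed under decreasing limits. So $u(t)=\min(A\cap[t,\infty])$ exists and is increasing. Moreover $u_f(t)=\inf(A\cap(t,\infty])=u(t+)$, so $u_f=u$ outside a countable set.

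Suppose that some $x\in[t,\infty]$ satisfies $B(x)\ge\theta H(t)$. Then $x\in A$, so $u(t)\le x$ and
$$B(u(t))\ge\theta H(u(t))\ge\theta B(x)\ge\theta^2H(t). \tag{13}$$
For $\theta<1$ such an $x$ always exists; if $H(t)=0$, take $x=\infty$. Thus the integral in (12) is at most $(1-\theta^2)\int_0^\infty H(t)\,dt$. Letting $\theta\uparrow1$ proves 1), and (12) then gives 2).

If every supremum $H(t)$ is attained, (13) also holds with $\theta=1$, so (8) is optimal. Conversely, suppose that $H(t)$ is not attained for some $t$. Then $B(t)<H(t)$, so by right-continuity $\sup_{[t,t+\delta]}B<H(t)$ for some $\delta>0$. For all $t'\in[t,t+\delta]$, the supremum $H(t')$ therefore equals $H(t)$ and is not attained. By 2), no $f$ is optimal. ∎

**Proof of Theorem 2.5** 1) *The infimum.* We claim that, for $0\le i\le s$,
$$H(t)=\max\{B(t),M_{i+1}\},\qquad t\in[m_i,m_{i+1}). \tag{14}$$
The inequality "$\ge$" follows from $C(r_{i+1})=M_{i+1}$ and $r_{i+1}>t$, or from $H\ge0$ if $i=s$. For "$\le$", by Lemma 2.2 it suffices to bound the height of a peak $p>t$. This height is at most $M_{i+1}$, unless $i\ge1$ and $p\le r_i$. In that case it equals $M_i=B(t)$ by Lemma 2.3.

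On $[m_i,m_i^*)$ we have $B>M_{i+1}$, so $H=B$. If $m_i^*<m_{i+1}$, right-continuity gives $B(m_i^*)\le M_{i+1}$, so $H(m_i^*)=M_{i+1}$. Since $H$ is decreasing, (14) yields
$$H=B\ \text{ on }[m_i,m_i^*),\qquad H=M_{i+1}\ \text{ on }[m_i^*,m_{i+1}). \tag{15}$$
Substituting in (7) proves (10).

For the variant in Remark 2.6, note that $H(t)\ge C(m_{i+1})\ge M_{i+1}$ when $t<m_{i+1}<\infty$. So (14), and with it the rest of this step, remains valid if $M_1,\dots,M_s$ are replaced by $C(m_1),\dots,C(m_s)$ in (6) and (10).

2) *Optimality.* From (9),
$$u_{f^*}(t)=t\ \text{ on }[m_i,m_i^*),\qquad u_{f^*}(t)=m_{i+1}\ \text{ on }[m_i^*,m_{i+1}). \tag{16}$$
If $B(m_i)=M_i$ for all $i$, then (15) and (16) give $B\circ u_{f^*}=H$, so $f^*$ is optimal. Substituting (16) and $E[X]=\int_0^\infty S(t)\,dt$ in (4) gives (11).

3) *Non-existence.* Only this step uses the piecewise shape of $g$. By Assumption A, $[0,1]$ splits into finitely many intervals, possibly single points, on each of which $b(p)=(1+\beta)p-g(p)$ is constant or strictly monotone. Their preimages under $S$ split $[0,\infty)$ into finitely many intervals on which $B=b\circ S$ is monotone.

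Suppose that $B(m_i)<M_i$. By Lemma 2.3, $m_i=r_i$ is a peak of height $M_i$, so $m_i>0$ and $B(m_i-)=M_i$. Choose $t<m_i$ such that $B$ is monotone and at most $M_i$ on $[t,m_i)$.

If $B(x)=M_i$ for some $x$ in this interval, then $B=M_i$ on $[x,m_i)$, contrary to the definition of $m_i$. Hence $B<M_i$ on $[t,m_i]$, and by Lemma 2.3 also on $(m_i,\infty]$. The supremum of $B$ on $[t,\infty]$ is thus $B(m_i-)=M_i$, and it is not attained. By Theorem 2.4, there is no solution. ∎

## 4 Conclusions

Under the expected value premium principle, with an integrable loss and a left-continuous distortion, problem (2) reduces to maximizing $B$ over each half-line $[t,\infty]$. The suprema give the infimum of the risk, their attainment decides existence, and the maximizers give the optimal treaties. In the setting of [7], the layers of the explicit solution are recovered by comparing $B$ with its least decreasing majorant.

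## 5 Appendix

**Proof of the claims in Remark 2.7** Let $J$ range over the finitely many intervals of monotonicity of $B$ constructed in part 3) of the proof of Theorem 2.5. That construction uses only Assumption A.

1) Suppose that $S$ has finitely many maximal intervals of constancy of positive length. The endpoints of the intervals $J$ contribute finitely many heights. Let $x$ be a peak interior to some $J$. Since $C$ is monotone in the interior of $J$, it equals $C(x)$ on an open interval adjacent to $x$, and so does $B$. Either $b$ is constant on $S(J)$, or $b$ is strictly monotone there and $S$ is constant on that adjacent interval. Each case leaves finitely many possible values of $C(x)$. The greatest heights in (5) therefore exist, and since they decrease strictly, the list is finite.

2) Now let $X$ be arbitrary. If $B$ increases on $J$, then $H$ is constant on $J$. If $B$ decreases on $J$, then $H=\max\{B,c\}$ on $J$ for a constant $c$. In both cases $\{B=H\}\cap J$ is an interval, possibly empty. Hence $\{B=H\}\cap[0,\infty)$ is a finite disjoint union of intervals, with endpoints $a_1\le a_1^*\le\dots\le a_k\le a_k^*$. With $a_{k+1}=\infty$, formula (8) becomes
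$$I(x)=\sum_{i=1}^k\min\{x,a_i^*\}\mathbf 1_{(a_i,a_{i+1}]}(x),$$
which has the shape (9). ∎
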